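# Concurrent Channel Probing and Data Transmission under Arbitrary Interference: Optimal Scheduling and Its Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A Full-duplex base station can learn the channel of one user while it serves others. The price is inter-user interference, and earlier scheduling guarantees require the users to split into groups that do not interfere with one another. We remove this restriction from the packet-level model of Qian et al. For $N$ users, $K$ mini-slots and any interference matrix, we give a throughput-optimal randomized policy that uses $O(N\log N+NK)$ expected operations per time-slot. Under bounded i.i.d. arrivals at a fraction $1-\varepsilon$ of capacity, its backlog is at most
$$NK\,(2L/\varepsilon)^{O(\varepsilon^{-2}\min\{d+1,\ \log(2L/\varepsilon)\})},$$
where $L=\max\{1,N/K\}$ and $d$ is the VC dimension of the matrix. For fixed $\varepsilon$, this is polynomial under path-loss interference, and it is $O(K)$ per user for every matrix when $N=O(K)$.

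We also prove conditional converses, with backlog measured from an empty start. Assume either the planted clique hypothesis or the randomized Almost-Exponential Time Hypothesis. Then a hereditary class of interference graphs can be scheduled arbitrarily close to capacity, with polynomial computation and backlog, if and only if its VC dimension is bounded. On general graphs the best fraction that can be guaranteed is $1/2$, which Half-duplex already attains. Under the strongish planted clique hypothesis, the drop from $1$ to $1/2$ occurs at $N/K=\exp(\Theta(\sqrt{\log N}))$.

## I. Introduction

A multi-user MIMO base station (BS) must learn a user's channel before it can beamform to that user. With Half-duplex radios, the time spent on probing is lost to the downlink. Qian, Wu, Zheng, Srinivasan and Shroff [1] studied the scheduling problem that arises when a Full-duplex BS serves earlier users while later users probe. This *concurrent channel probing and data transmission* can nearly double the throughput, but each probe disturbs the users who hear it.

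The analysis in [1] assumes $I$ user groups, with complete interference inside a group and none between groups. It gives an optimal policy of complexity $O((N/I)^I)$ and a greedy policy that achieves $2/3$ of the throughput region. The authors present the group model as a first step and leave the formation of groups open.

Grouping can discard the entire benefit. Suppose $N\ge2K$ users sit on a ring and each interferes only with its two neighbors. The only valid grouping is a single group, for which the model predicts no gain. Yet scheduling every second user gives a gain close to $2$. The question that remains is therefore: *For which interference patterns can a low-complexity scheduler collect the Full-duplex gain?*

Stability alone is too weak a criterion, since a generic randomized policy stabilizes the system with little computation if exponential queues are tolerated [6]. We ask for small computation and small queues together. Our contributions are as follows.

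- We design the Lookahead Greedy (LG) policy, which corrects the greedy rule of [1] with a small random guess of the users not yet examined. It is throughput-optimal for every interference matrix, including asymmetric and partial interference, and needs no groups or tuning. At any fixed load below capacity, its backlog is polynomial when the VC dimension is bounded or $N=O(K)$ (Theorem 1).
- We classify all hereditary classes of interference graphs, assuming a hardness hypothesis for dense subgraphs. With bounded VC dimension, every fraction of capacity below $1$ is achievable with polynomial computation and backlog. Otherwise no fraction above $17/18$ is. For the class of all graphs the threshold is exactly $1/2$ (Theorem 2).
- Assuming the strongish planted clique hypothesis, we determine how many users per mini-slot can be scheduled efficiently on general graphs. We also show that the quasi-polynomial cost of LG has the optimal order in its exponent (Theorem 3).

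Section II reviews earlier work and Section III gives the model. Section IV presents and analyzes LG. Section V proves the classification, Section VI locates the threshold in $N/K$, and Section VII concludes. The lemmas are proved in the appendices.

## II. Related Work

Du, Tadrous and Sabharwal [2] analyzed Full-duplex training at the physical layer for symmetric users. Full-duplex scheduling has also been studied for mixed Half- and Full-duplex networks [3] and for millimeter-wave backhaul [4]. Those models do not involve the order of probing. To our knowledge, [1] is the state of the art for the present problem.

MaxWeight scheduling is due to Tassiulas and Ephremides [5]. Comparing a random candidate with the previous schedule is due to Tassiulas [6]; see [7] for imperfect scheduling. Shah, Tse and Tsitsiklis [8] proved that low-delay scheduling is hard under independent-set and SINR constraints. We borrow their idea of simulating a policy to solve a static problem. Their results do not cover our model, where Half-duplex always achieves a constant fraction and a quasi-polynomial policy is near-optimal.

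Our algorithm builds on exhaustive sampling for dense optimization problems [9], and especially on its greedy form due to Mathieu and Schudy [10]. Quasi-polynomial additive approximations for dense subgraphs, and their improvement under bounded VC dimension, appear in [11], [12]. Here we need a multiplicative guarantee for an ordered selection with arbitrarily uneven weights. We obtain it by processing users in order of queue-length, which makes an unweighted sample sufficient.

Our lower bounds start from the hardness of dense subgraph detection [13]–[15], and use a structural theorem of Bousquet et al. [16]. Hardness of MaxWeight does not by itself bound throughput, because a policy need only perform well on feasible arrival rates. We bridge this gap by spreading one hidden clique uniformly over all users. Khanna, Linial and Safra [17] used a related idea for graph coloring, and the lines in our construction are those of Wenger [18].

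## III. System Model

### A. Channel Model

A Full-duplex BS serves users $\mathcal N=\{1,\dots,N\}$. Each time-slot has $K\ge2$ mini-slots, and at most one user probes in each. A user that has probed can receive one packet in every later mini-slot of that time-slot. Channel knowledge expires when the time-slot ends. As in [1], the BS has enough antennas to serve all probed users. We write
$$L=\max\{1,N/K\}.$$

### B. Interference Model

When $v$ probes, user $u$ loses a fraction $a(u,v)\in[0,1]$ of its service in that mini-slot. We set $a(u,u)=0$. The matrix $a$ is known to the BS and is otherwise arbitrary. Only one user probes at a time, so no higher-order interference terms are needed.

A symmetric $0/1$ matrix is an *interference graph*, and two distinct non-adjacent users are *compatible*. The model of [1] is the case of disjoint cliques.

A family of sets *shatters* $S$ if its intersections with $S$ include all subsets of $S$. Its VC dimension is the largest size of a shattered set.

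**Definition 1.** (*VC dimension of interference*) Let $d$ be the largest VC dimension, over $y\in[0,1)$, of the two families
$$\big\{\{v:a(u,v)>y\}:u\in\mathcal N\big\},\qquad \big\{\{v:a(v,u)>y\}:u\in\mathcal N\big\}.$$

For a graph, this is the VC dimension of its neighborhoods. The group model has $d\le2$ for any number of groups. Path-loss models also have bounded $d$.

**Proposition 1.** Let the users have distinct positions $x_u\in\mathbb R^3$ and probing powers $P_u>0$. Suppose that for $u\ne v$,
$$a(u,v)=\psi_u\big(P_v\|x_u-x_v\|^{-\alpha}\big),$$
where $\alpha>0$ and each $\psi_u$ is nondecreasing. Then $d$ is at most an absolute constant.

*Proof.* See Appendix A. ∎

### C. Traffic Model

The arrival vectors $A[t]\in\{0,\dots,K\}^N$ are i.i.d. over time with mean $\lambda$. The queues start empty and evolve as
$$Q_u[t+1]=\max\{Q_u[t]+A_u[t]-R_u[t],\,0\},$$
where $R_u[t]$ is the service offered to $u$. The *backlog* of a policy is
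$$\overline Q=\sup_{T\ge1}\frac1T\sum_{t=0}^{T-1}\mathbb E\|Q[t]\|_1 .$$

### D. Scheduling Policy

Moving idle mini-slots to the end lowers no rate. A schedule is therefore a list $\mathbf f=(u_1,\dots,u_m)$ of $m\le K$ distinct users, with rates
$$R^{\mathbf f}_{u_i}=K-i-\sum_{j>i}a(u_i,u_j)$$
and rate zero for everyone else. Its weight $w(\mathbf f)=\sum_uQ_uR_u^{\mathbf f}$ equals
$$w(\mathbf f)=(K-1)\sum_iQ_{u_i}-\sum_{i<j}\big(Q_{u_j}+a(u_i,u_j)Q_{u_i}\big).\tag{1}$$
Let $w^*$ be the maximum weight. Under Half-duplex, each of the $m$ users receives $K-m$, which is at most its Full-duplex rate.

The optimal throughput region $\Lambda$ consists of the vectors $\lambda\ge0$ dominated by a convex combination of the vectors $R^{\mathbf f}$ [5]. A policy is *throughput-optimal* if $\overline Q<\infty$ whenever $\lambda\in(1-\varepsilon)\Lambda$ for some $\varepsilon>0$.

**Definition 2.** (*Cost and efficiency*) A policy *sustains $\gamma$ at cost $B=B(N,K)$* on a family of systems if, for every system in the family and all arrivals with $\lambda\in\gamma\Lambda$:

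1. $\overline Q\le B$;
2. the expected computation in the first $T$ time-slots is at most $BT$, for every $T\ge1$.

For a class $\mathcal G$ of graphs, $\gamma^*(\mathcal G)$ is the supremum of the $\gamma\le1$ that some policy sustains on $\mathcal G$ at a cost polynomial in $N$ and $K$.

A policy is a single randomized algorithm that receives $(a,K)$ at time zero and may keep memory. Computation means running time on a word RAM, or the number of arithmetic operations when $a$ is real-valued. Cost bounds are taken to be efficiently computable. Our lower bounds hold even if the policy is told $\lambda$.

## IV. A Throughput-Optimal Lookahead Policy

### A. Algorithm Description

The greedy rule of [1] visits users from the longest queue to the shortest. It admits a user according to its marginal gain, computed as if nobody else will be admitted. We add an estimate of the term that this omits.

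In each time-slot, renumber the users so that $Q_1\ge\dots\ge Q_N$. Under asymmetric interference this need not be the best probing order, so each admitted user also receives one of $s$ *bands*.

A *plan* $\sigma$ is a set of users together with a band $\sigma_i\in\{1,\dots,s\}$ for each. Its list $\mathbf f(\sigma)$ orders the users by band, breaking ties by index. If users $i<v$ have bands $b,b'$, their pair term in (1) is
$$c(i,b;v,b')=\begin{cases}Q_v+a(i,v)Q_i,&b\le b',\\ Q_i+a(v,i)Q_v,&b>b'.\end{cases}$$
In both cases,
$$Q_v\le c(i,b;v,b')\le2Q_i.\tag{2}$$
For a plan of any size, define
$$W(\sigma)=(K-1)\sum_{i\in\sigma}Q_i-\sum_{i<v,\ i,v\in\sigma}c(i,\sigma_i;v,\sigma_v).$$
This equals $w(\mathbf f(\sigma))$ when $|\sigma|\le K$.

A *sample* is either a pair (user, band) or is empty.

**Definition 3.** (*Lookahead gain*) Given $s$ samples and a plan $\sigma$ on users $1,\dots,i-1$, the lookahead gain of user $i$ in band $b$ is
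$$\Delta_i(b)=(K-1)Q_i-\sum_{u\in\sigma}c(u,\sigma_u;i,b)-\widehat\Gamma_i(b),$$
where
$$\widehat\Gamma_i(b)=\frac Ks\sum_{\text{samples }(v,b')\text{ with }v>i}c(i,b;v,b').$$

Let $\mathbf f^H$ be the best Half-duplex list. It consists of the $m$ longest queues, with $m$ maximizing $(K-m)\sum_{i\le m}Q_i$.

**Algorithm 1: Lookahead Greedy (one time-slot)**

1. Sort the users by queue-length.
2. Draw $s\ge1$ with probability $2^{-s}$.
3. Draw $s$ independent samples. Each is empty with probability $1/2$, and otherwise uniform on $\mathcal N\times\{1,\dots,s\}$.
4. Start with $\sigma=\emptyset$. For $i=1,\dots,N$: if $\max_b\Delta_i(b)>0$, add $i$ to $\sigma$ with a maximizing band.
5. Use whichever of $\mathbf f(\sigma)$, $\mathbf f^H$ and the previous schedule has the largest current weight. The previous schedule is initially empty.

With $s=1$ and an empty sample, step 4 reduces on the group model to the greedy algorithm of [1], apart from its treatment of zero gains.

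### B. Performance Analysis

**Theorem 1.** There is an absolute constant $C$ such that the following holds for every interference matrix. LG uses $O(N\log N+NK)$ expected operations per time-slot. For every $\varepsilon\in(0,1)$ and $\lambda\in(1-\varepsilon)\Lambda$,
$$\overline Q\le NK\left(\frac{2L}{\varepsilon}\right)^{C\varepsilon^{-2}\min\{d+1,\ \ln(2L/\varepsilon)\}}.\tag{3}$$
In particular, LG is throughput-optimal. If $\varepsilon<1/2$ and $\lambda\in(\frac12-\varepsilon)\Lambda$, then also $\overline Q\le13LNK/\varepsilon$.

*Proof.* We first check feasibility and running time. We then show that step 4 is nearly optimal with a probability that does not depend on the queues. Finally, we convert this into a backlog bound.

**Part 1.** By (2), $\Delta_i(b)\le Q_i(K-1-|\sigma|)$. Hence step 4 admits at most $K-1$ users, and $\mathbf f(\sigma)$ is a valid schedule.

For a given $i$, each admitted user and each sample contributes one of two values to $\Delta_i(b)$, depending on how its band compares with $b$. Prefix sums over the bands thus give all $s$ gains in $O(K+s)$ operations. Step 5 takes $O(NK)$ operations, and $\mathbb E s=2$. This proves the complexity bound.

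**Part 2.** Fix the queues, and let $F$ be the sum of the $\min\{N,K\}$ largest queue-lengths.

**Lemma 1.** We have $w(\mathbf f^H)\ge w^*/2$, even when $\mathbf f^H$ is run in Half-duplex mode. Moreover, $KF\le5w^*$ and $\|Q\|_1\le LF$.

*Proof.* See Appendix B. ∎

Fix $s$ and a maximum-weight schedule. Give the user in position $j$ the band $\lceil js/K\rceil$, and call the resulting plan $\sigma^*$. Define the quantity that $\widehat\Gamma_i$ is meant to estimate, and the estimation error:
$$\Gamma_i(b)=\sum_{v\in\sigma^*,\ v>i}c(i,b;v,\sigma^*_v),\qquad e_i=\max_b|\widehat\Gamma_i(b)-\Gamma_i(b)|.$$

**Lemma 2.** For any samples, the output $\sigma$ of step 4 satisfies
$$W(\sigma)\ge w^*-\frac{KF}{s}-\sum_{i\in\sigma}e_i-\sum_{i\in\sigma^*}e_i .$$

*Proof.* See Appendix C. ∎

Only the errors of at most $2K$ users enter this bound. Now define an ideal sample distribution $\mu$. It picks one of the $K$ mini-slots uniformly and returns the user who probes there in the optimal schedule, together with its band. It returns the empty sample if that mini-slot is idle.

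**Lemma 3.** For every $\theta\in(0,1/2)$ there is an integer $s$, depending only on $\theta$, $L$ and $d$, with
$$1/\theta\le s\le C_1\theta^{-2}\min\{d+1,\ln(2L/\theta)\},$$
for which the following holds. If the $s$ samples are drawn independently from $\mu$, then with probability at least $1/2$,
$$\sum_{i\in S}e_i\le4\theta KF\quad\text{for all }S\subseteq\mathcal N\text{ with }|S|\le K.$$
Here $C_1$ is an absolute constant.

*Proof.* See Appendix D. ∎

Take $\theta=\varepsilon/90$. On the event in Lemma 3, Lemmas 1 and 2 give
$$W(\sigma)\ge w^*-9\theta KF\ge(1-\varepsilon/2)\,w^*.$$

The algorithm does not know $\mu$. However, it gives each pair (user, band) probability $1/(2Ns)$, whereas $\mu$ gives it at most $1/K$. It gives the empty sample probability $1/2$. Its sample distribution is therefore at least $\mu/(2Ls)$ pointwise.

Including the probability of drawing the right $s$, step 4 reaches weight $(1-\varepsilon/2)w^*$ with probability at least
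$$\pi=\tfrac12(4Ls)^{-s}.\tag{4}$$

**Part 3.** Let $w_t$ denote weight under $Q[t]$, and let $\mathbf f[t]$ be the schedule used in time-slot $t$.

**Lemma 4.** Let $0<\delta<\beta\le1$. Suppose that $w_t(\mathbf f[t])\ge w_t(\mathbf f[t-1])$ always. Suppose also that, conditional on the past and on $Q[t]$, we have $w_t(\mathbf f[t])\ge\beta w_t^*$ with probability at least $\pi$. Then for $\lambda\in(\beta-\delta)\Lambda$,
$$\overline Q\le\frac{13LNK}{\delta\pi}.$$

*Proof.* See Appendix E. ∎

Apply Lemma 4 with $\beta=1-\varepsilon/2$, $\delta=\varepsilon/2$ and (4). Since $4Ls\le(2L/\varepsilon)^{O(1)}$, this gives (3). By Lemma 1, we may also apply it with $\beta=1/2$, $\delta=\varepsilon$ and $\pi=1$, which gives the last claim. ∎

**Remark 1.1.** The capacity gains in [1] are expressed through the ratio $K/N$. When this ratio and $\varepsilon$ are fixed, (3) gives a backlog of $O(K)$ per user under any interference. This is a constant number of time-slots of peak service, independent of $N$.

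## V. Which Interference Graphs Can Be Scheduled Efficiently

### A. Hardness Hypotheses

For a constant $\eta\in(0,1)$, the problem $\mathrm{Gap}(\eta)$ takes a graph $H$ and an integer $k$. It asks to distinguish two cases:

- **Yes:** $H$ has a clique of size $k$.
- **No:** every $k$ vertices of $H$ span at most $\eta k^2/2$ edges.

**Hypothesis 1.** For every $\eta\in(0,1)$, $\mathrm{Gap}(\eta)$ has no bounded-error randomized polynomial-time algorithm.

This follows from either of two established conjectures, both read as statements about randomized algorithms.

The first is *Almost-ETH*: for no $\zeta>0$ can 3SAT on $n$ variables be solved in time $O(2^{n^{1-\zeta}})$. Under it, Manurangsi [13, Theorem 1] shows that a $k$-clique cannot be distinguished in polynomial time from the case where all $k$-subgraphs have density at most $2^{-\sqrt{\log n}}$. His reduction is deterministic, so the result carries over to randomized algorithms. The 2026 revision of [13] reports that the original Exponential Time Hypothesis has been refuted, and we do not use it.

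The second is the *planted clique hypothesis*: for some $\delta\in(0,1/2)$, no polynomial-time algorithm distinguishes $G(n,1/2)$ from the same graph with a planted clique of size $\lceil n^\delta\rceil$, with error at most $1/3$ in each case. Its *strongish* form (SPCH) [15] excludes time $n^{o(\log n)}$. The connection is the following result, essentially due to Alon et al. [14].

**Lemma 5.** For all $\delta,\eta\in(0,1)$, there is a polynomial-time map that sends every graph with a clique of size $\lceil n^\delta\rceil$ to a Yes instance of $\mathrm{Gap}(\eta)$, and sends $G(n,1/2)$ to a No instance with probability $1-o(1)$.

*Proof.* A short proof is included in Appendix F. ∎

### B. The Dichotomy

A class of graphs is *hereditary* if it is closed under isomorphism and under deleting vertices. For an interference model, this means that users may leave the cell.

**Theorem 2.** Let $\mathcal G$ be a hereditary class of interference graphs.

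(a) If $\mathcal G$ has bounded VC dimension, then $\gamma^*(\mathcal G)=1$.

(b) Under Hypothesis 1, if $\mathcal G$ has unbounded VC dimension, then $1/2\le\gamma^*(\mathcal G)\le17/18$.

(c) Under Hypothesis 1, if $\mathcal G$ is the class of all graphs, then $\gamma^*(\mathcal G)=1/2$.

*Proof.* Part (a) and the lower bounds of $1/2$ follow from Theorem 1.

For the upper bounds we use [16, Theorem 3.3]: a hereditary class of unbounded VC dimension contains all bipartite graphs, all co-bipartite graphs, or all split graphs. A co-bipartite graph is one whose vertices can be partitioned into two cliques. A split graph can be partitioned into a clique and an independent set. The theorem is stated for closed neighborhoods. Adding or deleting one element per set changes the number of traces on $n$ points by a factor of at most $n+1$, so boundedness is unaffected.

It remains to treat these three classes and the class of all graphs.

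**Part 1.** We first turn one hidden clique into a family of cliques that covers all vertices evenly. This lets us write down feasible arrival rates without knowing the clique.

**Lemma 6.** Fix $\xi\in(0,1)$ and let $\eta=(\xi/4)^4$. From an instance $(H,k)$ of $\mathrm{Gap}(\eta)$ with $k\ge5/\eta$, one can compute in polynomial time a graph $J$ on a vertex set $V$, and a multiple $K$ of $6$ with $1/\xi\le K\le|V|$, such that:

- **(Y)** In the Yes case, there is a random list $(x_1,\dots,x_K)$ of distinct, pairwise adjacent vertices of $J$ in which each $x_j$ is uniform on $V$.
- **(N)** In the No case, every set of at most $K$ vertices spans at most $\xi K^2$ edges of $J$.

*Proof.* See Appendix G. ∎

Instances with $k<5/\eta$ can be solved by enumeration.

**Part 2.** We build four systems from $J$. In the first, the users are $V$, and two users are compatible exactly when they are adjacent in $J$.

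In the other three, the users are two copies $X,Y$ of $V$. A user of $X$ and a user of $Y$ are compatible exactly when the underlying vertices are adjacent in $J$. The table specifies the interference inside $X$ and $Y$. The bipartite system has one more user $z$, who interferes with all of $X$ and none of $Y$. Each user also has a price $\omega_u$.

| Class | Inside $X$, $Y$ | Prices | Yes schedule | $r_1$ | $r_0$ |
|---|---|---|---|---|---|
| all graphs | – | $1$ | $K$ users | $1/2$ | $1/4$ |
| co-bipartite | clique, clique | $1$ | $K/3$ of $X$, then $K/3$ of $Y$ | $1/3$ | $1/4$ |
| split | clique, independent | $2$ on $X$, $1$ on $Y$ | $K/3$ of $X$, then $2K/3$ of $Y$ | $2/3$ | $1/2$ |
| bipartite | independent, independent | $2$ on $X$, $1$ on $Y$, $K/2$ on $z$ | $z$, then $K/2$ of $X$, then $K/2-1$ of $Y$ | $9/8$ | $17/16$ |

In the Yes schedule, position $j$ holds the copy of $x_j$ on the indicated side, except that $z$ takes position $1$ in the last row. The rate at each position is then a fixed number, and each $x_j$ is uniform. The mean rate vector $\lambda^*$ therefore depends only on $K$ and $|V|$. We can compute it without solving the instance, and $\lambda^*\in\Lambda$ in the Yes case.

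**Lemma 7.** In each of the four systems, $\omega\cdot\lambda^*\ge(r_1-3\xi)K^2$. In the No case, every schedule satisfies $\omega\cdot R^{\mathbf f}\le(r_0+4\xi)K^2$.

*Proof.* See Appendix H. ∎

**Part 3.** A policy that keeps the queues short must soon use a schedule of high value.

**Lemma 8.** Fix $\xi\in(0,1)$. Let $0\le\omega_u\le K$, and let $h$ satisfy $\omega\cdot\lambda\ge h+\xi K^2$. Let the arrivals be independent, with $A_u[t]=K$ with probability $\lambda_u/K$ and $0$ otherwise. Suppose a policy meets both conditions of Definition 2 with bound $B$ on this input. Then simulating it for time polynomial in $B$, $N$ and $K$ produces, with probability at least $0.8$, a schedule with $\omega\cdot R^{\mathbf f}>h$.

*Proof.* See Appendix I. ∎

Suppose a policy sustains a rational $\gamma>r_0/r_1$ at polynomial cost on one of the four classes. Choose $\xi$ so small that
$$\gamma(r_1-3\xi)\ge r_0+5\xi.$$
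Simulate the policy with $\lambda=\gamma\lambda^*$ and $h=(r_0+4\xi)K^2$, for the time given by Lemma 8. Accept if it outputs a valid schedule of value above $h$.

In the Yes case, $\lambda\in\gamma\Lambda$, so we accept with probability at least $0.8$. In the No case we never accept, by Lemma 7. This contradicts Hypothesis 1.

The four ratios $r_0/r_1$ are $1/2$, $3/4$, $3/4$ and $17/18$, which proves (b) and (c). ∎

**Remark 2.1.** The converses concern policies that start from the description of the graph and keep the backlog small over every horizon. They do not exclude unlimited offline processing of one fixed graph, or an exponentially long transient.

## VI. Full-duplex Gain under a Complexity Constraint

Theorem 2(c) has a direct meaning for the Full-duplex gain. Its proof uses the policy's guarantee only under equal arrival rates, and only on graphs whose symmetric capacity is $K(K-1)/(2N)$. This is the capacity without any interference. The Half-duplex symmetric capacity on these systems is $K^2/(4N)$, so the true gain is $2-2/K$. Under Hypothesis 1, no polynomial-cost policy secures a gain of $1+\varepsilon$ on all of them, for any fixed $\varepsilon>0$.

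On the other hand, LG collects almost the whole gain on every graph when $N=O(K)$. The next theorem locates the boundary between these two behaviors.

**Theorem 3.** Let $\bar L(N)\ge1$ be efficiently computable, and consider all interference graphs with $K\le N\le K\bar L(N)$.

(a) If $\log\bar L(N)=O(\sqrt{\log N})$, then LG sustains every $\gamma<1$ at polynomial cost.

(b) Under SPCH, if $\log\bar L(N)/\sqrt{\log N}\to\infty$, then no policy sustains any $\gamma>1/2$ at polynomial cost.

(c) On all graphs with $K\le N$, LG sustains every $\gamma<1$ at cost $N^{O(\log N)}$. Under SPCH, no policy sustains any $\gamma>1/2$ on them at cost $N^{o(\log N)}$.

*Proof.* For fixed $\varepsilon$, the bound (3) is at most $NK\exp(O(\log^2(2L)))$. This gives (a) and the first half of (c).

Lemmas 5 and 6 turn a planted clique instance on $n$ vertices into a system with $N=|V|=n^{O(1)}$ users. A policy of cost $N^{o(\log N)}$ would then solve planted clique in time $n^{o(\log n)}$, by Part 3 of the previous proof. This completes (c).

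For (b), we enlarge the system while keeping $N/K$ fixed.

**Lemma 9.** Replace each vertex of $J$ by a clique of $M$ copies, and join all copies of adjacent vertices. Replace $K$ by $MK$. The new graph satisfies (Y) and (N), with $4\xi$ in place of $\xi$.

*Proof.* See Appendix J. ∎

Let $M$ be the least power of two with $\bar L(M|V|)\ge|V|$, and let $N=M|V|$. The enlarged system belongs to the family, since $1\le N/(MK)\le|V|\le\bar L(N)$.

Either $M=1$ or $\bar L(N/2)<|V|$. The growth assumption on $\bar L$ therefore gives $\log N=o(\log^2|V|)$. A cost polynomial in $N$ is then $n^{o(\log n)}$, and the same simulation contradicts SPCH. ∎

## VII. Conclusion

Concurrent channel probing does not require user groups. One greedy policy with a random lookahead is throughput-optimal for every interference matrix. At any fixed load below capacity, its backlog is polynomial under path-loss interference, and under any interference when the number of users is proportional to the number of mini-slots.

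Under Hypothesis 1, this policy works on every hereditary class on which any polynomial-cost policy can approach capacity. On general graphs, no such policy improves on the worst-case guarantee of Half-duplex.

These are worst-case results for the packet-level model. The dependence of (3) on $\varepsilon$ is exponential, its constants are not optimized, and we have not evaluated the policy numerically. The best dependence on $\varepsilon$, and the exact value of $\gamma^*$ for every class of unbounded VC dimension, remain open.

## Appendix A: Proof of Proposition 1

Fix $y$. Since there are finitely many users and $\psi_u$ is monotone, there are numbers $\tau_u>0$ such that, for $u\ne v$,
$$a(u,v)>y\iff\tau_u\|x_u-x_v\|^2<P_v^{2/\alpha}.$$
For fixed $u$, this is a half-space condition on $(x_v,\|x_v\|^2,P_v^{2/\alpha})\in\mathbb R^5$. For fixed $v$, it is a half-space condition on $\tau_u(1,x_u,\|x_u\|^2)\in\mathbb R^5$.

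Half-spaces in $\mathbb R^5$ have $O(n^6)$ traces on $n$ points. Deleting the diagonal element multiplies this number by at most $n+1$. A shattered set of size $n$ therefore satisfies $2^n=O(n^7)$, so $n=O(1)$. ∎

## Appendix B: Proof of Lemma 1

Set $Q_i=0$ for $i>N$. Let $\Phi(m)=\sum_{i\le m}Q_i$, interpolated linearly. The function $\Phi$ is concave and nondecreasing, with $\Phi(0)=0$ and $\Phi(K)=F$. Ignoring interference and using concavity,
$$w^*\le\sum_{i=1}^{K-1}(K-i)Q_i=\sum_{m=1}^{K-1}\Phi(m)\le(K-1)\Phi(K/2).$$

The $\min\{N,\lceil K/2\rceil\}$ longest queues have Half-duplex weight at least $\lfloor K/2\rfloor\,\Phi(\lceil K/2\rceil)$. This is at least $\frac{K-1}{2}\Phi(K/2)\ge w^*/2$. By concavity it is also at least $\lfloor K/2\rfloor\lceil K/2\rceil F/K\ge KF/5$.

Finally, if $N\le K$ then $\|Q\|_1=F$. Otherwise the average of the $K$ largest queues is at least the overall average, so $\|Q\|_1\le(N/K)F$. ∎

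## Appendix C: Proof of Lemma 2

Each user in $\sigma^*$ shares its band with at most $K/s$ others. Passing from the optimal schedule to $\mathbf f(\sigma^*)$ only reorders users within bands. Each other user costs a given user between $0$ and $1$ unit of rate, in either order. Thus every rate changes by at most $K/s$, and
$$W(\sigma^*)\ge w^*-KF/s.$$

Let $\sigma^{(i)}$ agree with $\sigma$ on users $1,\dots,i$ and with $\sigma^*$ on the rest. Then $\sigma^{(0)}=\sigma^*$ and $\sigma^{(N)}=\sigma$. These plans may have more than $K$ users, but $W$ is still defined on them.

The plans $\sigma^{(i-1)}$ and $\sigma^{(i)}$ differ only in their decision for user $i$. With all other decisions fixed, admitting $i$ in band $b$ adds exactly
$$\Delta_i(b)+\widehat\Gamma_i(b)-\Gamma_i(b)$$
to $W$, and skipping $i$ adds zero. The algorithm picks the best of the values $0,\Delta_i(1),\dots,\Delta_i(s)$. These differ from the true contributions by at most $e_i$, with no error for skipping. Hence
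$$W(\sigma^{(i)})\ge W(\sigma^{(i-1)})-\big(\mathbf 1_{\{i\in\sigma\}}+\mathbf 1_{\{i\in\sigma^*\}}\big)e_i.$$
Summing over $i$ proves the lemma. ∎

## Appendix D: Proof of Lemma 3

Users with $Q_i=0$ have $e_i=0$ and can be ignored. For the others, define
$$\varphi_{i,b}(v,b')=\mathbf 1_{\{v>i\}}\frac{c(i,b;v,b')}{2Q_i},$$
with value zero on the empty sample. By (2), these functions take values in $[0,1]$.

Let $\mu_s$ be the empirical distribution of the samples. Then $\Gamma_i(b)=2KQ_i\,\mu\varphi_{i,b}$ and $\widehat\Gamma_i(b)=2KQ_i\,\mu_s\varphi_{i,b}$. Therefore
$$e_i=2KQ_i\delta_i,\qquad\text{where }\delta_i=\max_b|\mu_s\varphi_{i,b}-\mu\varphi_{i,b}|.$$
It suffices to show that, with probability at least $1/2$, $\sum_{i\in S}Q_i\delta_i\le2\theta F$ for all $|S|\le K$. We give two valid choices of $s$ and take the smaller.

**First choice:** $s=\lceil\theta^{-2}\ln(4L/\theta^3)\rceil$.

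Hoeffding's inequality and a union bound over the bands give
$$\Pr(\delta_i>\theta)\le2se^{-2s\theta^2}\le2\theta^{-2}e^{-s\theta^2}\le\frac{\theta}{2L}.$$
Let $Z=\sum_iQ_i\mathbf 1_{\{\delta_i>\theta\}}$. Since $\|Q\|_1\le LF$, we have $\mathbb EZ\le\theta F/2$. Thus $Z\le\theta F$ with probability at least $1/2$. As $\delta_i\le1$, on this event
$$\sum_{i\in S}Q_i\delta_i\le\theta F+Z\le2\theta F\quad\text{for all }|S|\le K.$$

**Second choice:** $s=\lceil C_2(d+1)\theta^{-2}\rceil$, for a large absolute constant $C_2$.

For $y\in[0,1)$, let $\mathcal C_y$ consist of the sets
$$\{(v,b'):v\in I_1\cap D,\ b'\in I_2\},$$
where $I_1,I_2$ are intervals of integers and $D$ is either $\mathcal N$ or one of the level sets at $y$ in Definition 1. By Sauer's lemma, $\mathcal C_y$ has at most $(n+1)^4\big(1+2\sum_{j\le d}\binom nj\big)$ traces on $n$ points. Its VC dimension is therefore $O(d+1)$.

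For a family of VC dimension at most $D_0\ge1$, the expected supremum of $|\mu_s(E)-\mu(E)|$ over its members $E$ is $O(\sqrt{D_0/s})$ [19, Theorem 8.3.23]. Writing $Z_y=\sup_{E\in\mathcal C_y}|\mu_s(E)-\mu(E)|$, we obtain $\mathbb EZ_y=O(\sqrt{(d+1)/s})$, uniformly in $y$.

Put $\rho_v=Q_v/Q_i$. Then
$$2\varphi_{i,b}(v,b')=\mathbf 1_{\{v>i\}}\Big[\mathbf 1_{\{b'\ge b\}}\big(\rho_v+a(i,v)\big)+\mathbf 1_{\{b'<b\}}\big(1+a(v,i)\rho_v\big)\Big].$$
For $v>i$, write $\rho_v=\int_0^1\mathbf 1_{\{\rho_v>x\}}dx$ and $a(\cdot,\cdot)=\int_0^1\mathbf 1_{\{a(\cdot,\cdot)>y\}}dy$. The set $\{v>i:\rho_v>x\}$ is an interval, because the queues are sorted. So $2\varphi_{i,b}$ is the integral over $(x,y)$ of a sum of four indicators of members of $\mathcal C_y$. It follows that
$$\max_i\delta_i\le2\int_0^1Z_y\,dy.$$
For large $C_2$, the right side has expectation at most $\theta$. Hence $\max_i\delta_i\le2\theta$ with probability at least $1/2$, which suffices.

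Both choices satisfy $s\ge1/\theta$, and the smaller satisfies the stated upper bound. ∎

## Appendix E: Proof of Lemma 4

Each queue changes by at most $K$ per time-slot, and the total rate of a schedule is at most $NK$. The weight of any fixed schedule, and hence $w^*$, changes by at most $NK^2$ per time-slot.

Let $D_t=\max\{\beta w_t^*-w_t(\mathbf f[t]),0\}$. We have $D_0=0$ and $D_t\le D_{t-1}+2NK^2$. Also, $D_t=0$ with conditional probability at least $\pi$. Therefore
$$\mathbb ED_t\le(1-\pi)(\mathbb ED_{t-1}+2NK^2),$$
and by induction $\mathbb ED_t\le2NK^2/\pi$.

Let $\mathcal V_t=\frac12\|Q[t]\|_2^2$. Since $|A_u-R_u|\le K$ and $\lambda\cdot Q[t]\le(\beta-\delta)w_t^*$,
$$\mathbb E[\mathcal V_{t+1}-\mathcal V_t]\le\mathbb E\big[\lambda\cdot Q[t]-w_t(\mathbf f[t])\big]+\frac{NK^2}{2}\le-\delta\,\mathbb Ew_t^*+\frac{5NK^2}{2\pi}.$$
Lemma 1 gives $w_t^*\ge K\|Q[t]\|_1/(5L)$. Summing over $t<T$ and using $\mathcal V_0=0$ yields $\overline Q\le12.5\,LNK/(\delta\pi)$. ∎

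## Appendix F: Proof of Lemma 5

Let $G$ be the input graph, and fix an integer $r$ with $\delta r\ge6\log_2(1/\eta)+1$. The vertices of $H$ are the $r$-tuples of vertices of $G$. Two distinct tuples are adjacent if their entries together form a clique in $G$. Put $k=\lceil n^\delta\rceil^r$. A clique of size $\lceil n^\delta\rceil$ in $G$ gives a $k$-clique in $H$.

Now let $G\sim G(n,1/2)$ and $q=\lceil3\log_2n\rceil$. Except with probability $n^{2q}2^{-q^2}=o(1)$, no two disjoint $q$-sets of $G$ are completely joined. Assume this holds.

Suppose a $k$-set $S$ of $H$ spans more than $\eta k^2/2$ edges. Draw $2q$ members of $S$ independently and uniformly. By convexity, their expected number of common neighbors in $S$ is at least $k\eta^{2q}$. We bound this expectation from above by considering two cases.

*Case 1: the drawn tuples contain at least $q$ vertices of $G$.* Fix $q$ of these vertices. Every entry of a common neighbor is one of them or is adjacent to all of them. There are thus at most $(2q)^r$ common neighbors.

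*Case 2: they contain fewer than $q$ vertices.* Then at least $q$ draws added no new vertex to a current union of size less than $q$. Each such event has conditional probability at most $q^r/k$. This case therefore has probability at most $2^{2q}(q^r/k)^q$, which is at most $1/k$ for large $n$.

Consequently $k\eta^{2q}\le(2q)^r+1$. But our choice of $r$ gives $k\eta^{2q}\ge\eta^2n$, a contradiction for large $n$. ∎

## Appendix G: Proof of Lemma 6

Add isolated vertices so that $H$ has $p$ vertices, where $p\ge5$ is a prime at most twice the original size. This preserves both cases. Identify these vertices with $\mathbb F_p$. Let $V=\mathbb F_p^4$ and $K=6\lfloor k/6\rfloor$. Then $K\ge k/2\ge1/\xi$.

For $\tau\in\mathbb F_p$, let $g_\tau=(1,\tau,\tau^2,\tau^3)$. Any four distinct vectors $g_\tau$ are linearly independent. A *line* is a set $x+\mathbb F_p\,g_\tau$, and two points lie on at most one line.

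On a line of direction $g_\tau$, a point $x$ has the *role* $x^{(1)}+\tau$, where $x^{(1)}$ is its first coordinate. Each role occurs exactly once on each line. Join two points in $J$ if they lie on a common line and their roles on it are adjacent in $H$.

**Property (Y).** Take $K$ vertices of a clique of $H$, and choose a uniformly random line. The points with these $K$ roles form a clique of $J$. For a fixed role, every point of $V$ has that role on exactly one line. The point with that role on a random line is therefore uniform on $V$.

**Property (N).** Let $|S|\le k$, let $S$ span $e$ edges of $J$, and put $\beta=\sqrt\eta$. All degrees below are taken inside $S$, and $\deg_\ell(x)$ counts the neighbors of $x$ on the line $\ell$. The sum $\sum_x\deg(x)^2$ counts triples $(x,y,z)$ in which $y$ and $z$ are neighbors of $x$. We split these triples into three kinds.

First, suppose $y$ and $z$ lie on different lines through $x$. Then $y-z$ is a combination of two distinct directions with nonzero coefficients. Linear independence makes this representation unique up to order. Each pair $(y,z)$ thus allows at most two choices of $x$, giving at most $2k^2$ triples.

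Second, call a line *small* if it contains at most $\beta k$ points of $S$. Triples within small lines number at most
$$\beta k\sum_{x,\ell}\deg_\ell(x)\le\beta k^3.$$

Third, consider the remaining lines. If there were $j=\lceil2/\beta\rceil$ of them, their union would contain more than $j\beta k-j^2/2\ge k$ points of $S$. The last inequality uses $j\le3/\beta$ and $k\ge5/\beta^2$. So there are fewer than $2/\beta$ such lines. On each of them, $S$ spans at most $\eta k^2/2$ edges by the No condition, so
$$\sum_x\deg_\ell(x)^2\le\eta k^3.$$
Together these lines contribute at most $2\beta k^3$ triples.

By Cauchy–Schwarz,
$$\frac{(2e)^2}{k}\le2k^2+3\beta k^3\le4\beta k^3.$$
Hence $e\le\eta^{1/4}k^2\le4\eta^{1/4}K^2=\xi K^2$. ∎

## Appendix H: Proof of Lemma 7

For an interference graph and a schedule of length $m$,
$$R_{u_i}^{\mathbf f}=K-m+\#\{j>i:u_j\text{ is compatible with }u_i\}.\tag{5}$$

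**Yes schedules.** By (5), the values $\omega\cdot\lambda^*$ in the four rows are
$$\frac{K^2}{2}-\frac K2,\qquad\frac{K^2}{3},\qquad\frac{2K^2}{3}-\frac K3,\qquad\frac{9K^2}{8}-\frac{11K}{4}+1.$$
In the last row, $z$ receives $K/2-1$, the users of $X$ receive $3K^2/8-3K/4$ in total, and those of $Y$ receive $K^2/8-3K/4+1$. Since $K\ge1/\xi$, each value is at least $(r_1-3\xi)K^2$.

**No case.** In the first system, (5) and (N) bound the total rate by $m(K-m)+\xi K^2\le(1/4+\xi)K^2$.

In the other systems, suppose $xK$ users of $X$ and $yK$ users of $Y$ are scheduled. They come from at most $K$ vertices of $J$. By (N), at most $2\xi K^2$ of the pairs between $X$ and $Y$ are compatible. These pairs contribute at most $4\xi K^2$ to $\omega\cdot R^{\mathbf f}$. It remains to bound the other contributions, divided by $K^2$, by $r_0$.

*Co-bipartite.* They are $(x+y)(1-x-y)\le1/4$.

*Split.* With $\sigma=x+y\le1$, they are at most
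$$(2\sigma-y)(1-\sigma)+y^2/2.$$
This is convex in $y\in[0,\sigma]$. Its endpoint values $2\sigma(1-\sigma)$ and $\sigma-\sigma^2/2$ are both at most $1/2$.

*Bipartite.* Every scheduled user of $X$ either delays $z$ or blocks it for one mini-slot, so $R_z\le(1-x)K$. Deleting $z$ lowers no other user's rate. The contributions are therefore at most
$$\frac{1-x}{2}+(2x+y)(1-x-y)+x^2+\frac{y^2}{2}=\frac12+\frac{3x}{2}-x^2+y(1-3x)-\frac{y^2}{2}.$$
For $x\ge1/3$, this is at most $\frac12+\frac{3x}{2}-x^2\le\frac{17}{16}$. For $x\le1/3$, maximizing over $y$ gives at most $1-\frac{3x}{2}+\frac{7x^2}{2}\le1$. ∎

## Appendix I: Proof of Lemma 8

Let $\mathcal E$ be the event that $\omega\cdot R[t]\le h$ for all $t<T$. Put
$$M_t=\sum_{t'<t}\omega\cdot(A[t']-\lambda).$$
Its variance is at most $tNK^4$, so $\mathbb E|M_t|\le K^2\sqrt{tN}$.

Since $Q[t]\ge\sum_{t'<t}(A[t']-R[t'])$ coordinatewise, for $t<T$ we have
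$$K\|Q[t]\|_1\ge\omega\cdot Q[t]\ge\mathbf 1_{\mathcal E}\,t\xi K^2-|M_t|.$$
Taking expectations and averaging over $t<T$,
$$B\ge K\left(\Pr(\mathcal E)\,\frac{\xi(T-1)}{2}-\sqrt{TN}\right).$$
For $T=\lceil10^4\xi^{-2}(B+N)\rceil$, this gives $\Pr(\mathcal E)\le0.1$.

By Markov's inequality, the policy completes these $T$ time-slots within $10BT$ steps with probability at least $0.9$. We stop the simulation at that limit. Generating the arrivals and checking the schedules takes polynomial time, and the success probability is at least $0.8$. ∎

## Appendix J: Proof of Lemma 9

For (Y), list the copies of $x_1$ in uniformly random order, then those of $x_2$, and so on. The result is a clique of size $MK$, and each entry is uniform on the new vertex set.

For (N), consider a set with $Mt_x$ copies of each vertex $x$, where $t_x\in[0,1]$ and $\sum_xt_x\le K$. It spans at most
$$M^2\Big(\sum_{xy\in E(J)}t_xt_y+\frac K2\Big)$$
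edges. The sum equals $\mathbb E\,e(S)$, where $S$ contains each $x$ independently with probability $t_x$ and $e(S)$ counts its edges in $J$.

If $|S|\le K$, then $e(S)\le\xi K^2$. Otherwise, averaging (N) over the $K$-subsets of $S$ gives $e(S)\le2\xi|S|(|S|-1)$. Since $\mathbb E[|S|(|S|-1)]\le K^2$, the sum is at most $3\xi K^2$. Finally, $K/2\le\xi K^2$, so the set spans at most $4\xi(MK)^2$ edges. ∎
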